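# THE BREAKDOWN POINT OF THE PROJECTION MEDIAN: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo (2003) stated that the projection median based on the median and the modified median absolute deviation $\mathrm{MAD}_k$ has replacement breakdown point $\lfloor (n-2d+k+3)/2\rfloor/n$ at every sufficiently large sample in general position in $\mathbb R^d$, where $d\ge2$ and $1\le k\le d-1$. The statement is false as printed: five points in the plane give a counterexample.

For the same $d$ and $k$ and all $n\ge 2d-k+1$, a range that contains the original one, the formula is proved here at exactly those samples in general position for which it is true. They are described by an intersection condition on the hyperplanes spanned by the data, and a sample with a joint density meets this condition with probability one. At all other samples in general position the breakdown point is smaller by exactly $1/n$. The proof is elementary and self-contained, and it treats all $d\ge2$ at once.

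*AMS subject classifications.* Primary 62F35; secondary 62H12.

*Key words and phrases.* Projection depth, projection median, breakdown point, general position, affine combination.

## 1. Introduction

Projection depth ranks the points of $\mathbb R^d$ by the outlyingness measure of Stahel (1981) and Donoho (1982). Its deepest point, the projection median, is an affine equivariant location estimator. Its breakdown behavior was studied by Tyler (1994) and Zuo (2003), and its maximum bias by Adrover and Yohai (2002) and Zuo, Cui and Young (2004).

Several affine equivariant location estimators have breakdown point $\lfloor(n-d+1)/2\rfloor/n$, among them the modified Stahel–Donoho estimator [Tyler (1994), Gather and Hilker (1997)]. Rousseeuw (2005) showed that this value cannot be exceeded by such estimators if they keep away, in a uniform sense, from the boundary of the convex hull of the data. The main robustness result of Zuo (2003), his Theorem 3.4, asserts that a suitable projection median reaches $\lfloor(n-d+2)/2\rfloor/n$.

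The only proof of that theorem known to us is the original one. It handles $d=2$ through repeated extraction of subsequences of samples, lines and directions, followed by a case analysis, and it leaves $d>2$ to the reader. It also assumes that two lines spanned by the data intersect, and the theorem can fail when they do not. This paper replaces that argument with two short lemmas valid in every dimension. The first bounds the outlyingness of a point by its coefficients in affine combinations of the data, which removes the supremum over directions. The second finds a point whose coefficients are bounded.

Section 2 contains the definitions and the counterexample. Section 3 states the corrected theorem and compares it with the original. Concluding remarks follow in Section 4, and all proofs are in the Appendix.

## 2. Projection depth and its median

**2.1. Definitions.** Let $Z=(Z_1,\dots,Z_n)$ be a list of points in $\mathbb R^d$. Its entries are always counted with multiplicity. Fix $1\le k\le n$ and put
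$$h=\lfloor (n+k+1)/2\rfloor ,$$
so that $n/2<h\le n$. For a unit vector $u$, let $\mu_u$ be the median of $u'Z_1,\dots,u'Z_n$, with the two middle values averaged when $n$ is even. Let $r_{(1)}\le\dots\le r_{(n)}$ be the ordered deviations $|u'Z_i-\mu_u|$. The scale estimator $\mathrm{MAD}_k$ is
$$\sigma_u=\tfrac12\big(r_{(\lfloor (n+k)/2\rfloor)}+r_{(h)}\big),$$
which is the usual MAD when $k=1$. The *outlyingness* of $x$ is
$$O(x,Z)=\sup_{\|u\|=1}g(x,u),\qquad g(x,u)=\frac{|u'x-\mu_u|}{\sigma_u}.$$
As in Zuo (2003), $0/0=0$ and $c/0=\infty$ for $c>0$. Each $g(\cdot,u)$ is convex and lower semicontinuous, and hence so is $O(\cdot,Z)$.

The *projection depth* is $1/(1+O(x,Z))$, and the *projection median* $PM_n^k(Z)$ is a minimizer of $O(\cdot,Z)$. The results below hold for any rule of choosing among the minimizers. This includes averaging, because the minimizers form a nonempty compact convex set for every $Z$ used in the proofs.

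The *replacement breakdown point* [Donoho and Huber (1983)] of an estimator $T$ at $X^n=(X_1,\dots,X_n)$ is
$$RBP(T,X^n)=\min\Big\{\frac mn:\ \sup_Z\|T(Z)-T(X^n)\|=\infty\Big\},$$
where $Z$ ranges over the lists that differ from $X^n$ in at most $m$ entries.

A sample is in *general position* if no affine hyperplane contains more than $d$ of its entries. Let $G$ be such a sample, of size greater than $d$. Any $d$ of its points span a hyperplane, which we call a *hyperplane of $G$*. We shall use the following condition on $G$.

**(P)** Any family of hyperplanes of $G$ that are all parallel to one line has a common point.

In the plane, (P) says that no two distinct lines of $G$ are parallel.

**2.2. An example.** Parallel lines allow a single outlier to carry the projection median away.

EXAMPLE 2.1. Take $d=2$, $k=1$ and $n=5$. For $L\ge3$, let $Z_L$ consist of the four points $(\pm1,\pm1)$ and the point $(L,0)$. Then the deepest point is unique, and
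$$PM_5^1(Z_L)=\big((L+1)/3,\ 0\big).$$
The sample $Z_3$ is in general position and satisfies all the hypotheses of Theorem 3.4 of Zuo (2003), which gives the value $2/5$. Letting $L\to\infty$ shows that the breakdown point at $Z_3$ is $1/5$.

## 3. Finite sample breakdown point

Condition (P) decides whether Zuo's formula holds. Write
$$m^*=\lfloor (n-2d+k+3)/2\rfloor=h-d+1 .$$

THEOREM 3.1. *Let $X^n$ be in general position in $\mathbb R^d$.*

(i) *If $d=1$ and $1\le k\le n$, then $RBP(PM_n^k,X^n)=\lfloor (n+1)/2\rfloor/n$.*

*Now let $d\ge2$, $1\le k\le d-1$ and $n\ge 2d-k+1$.*

(ii) *If every subsample of size $n-m^*+1$ satisfies* (P), *then $RBP(PM_n^k,X^n)=m^*/n$.*

(iii) *Otherwise, $RBP(PM_n^k,X^n)=(m^*-1)/n$.*

REMARK 3.1. (i) Zuo (2003) asserts the values in parts (i) and (ii) for $n\ge2(d-1)^2+k+1$, without (P). For $d\ge2$ this bound on $n$ implies ours, because $(d-1)^2+k\ge d$. Theorem 3.1 therefore proves every true instance of the original statement and supplies the correct value in every other instance.

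(ii) For the best choice $k=d-1$, the required sample size falls from $2(d-1)^2+d$ to $d+2$.

(iii) Example 2.1 is not a small sample accident. Whenever $n-h\ge d$, a sample in general position with $d$ points on each of two parallel hyperplanes falls under part (iii).

For continuous data, the original formula needs no added hypothesis.

THEOREM 3.2. *Let $d\ge2$ and $n>d$, and let $X^n$ have a joint density on $\mathbb R^{dn}$. With probability one, $X^n$ is in general position and satisfies* (P). *If also $1\le k\le d-1$ and $n\ge2d-k+1$, then with probability one*
$$RBP(PM_n^k,X^n)=\frac{\lfloor (n-2d+k+3)/2\rfloor}{n}.$$

REMARK 3.2. (i) The difficult half of Zuo's formula is that $m^*-1=h-d$ replacements do not cause breakdown. The scale $\sigma_u$ may then vanish in some directions, and the proof below makes no attempt to bound it from below. Instead it singles out one replaced entry $y$. Any $h$ entries include $d+1$ from among $y$ and the untouched points. It therefore suffices to find a point that is an affine combination, with bounded coefficients, of any $d+1$ of these. This problem involves neither directions nor medians, and its only variable is $y$. In homogeneous coordinates $y$ ranges over a subset of a compact sphere, and (P) takes care of the points at infinity.

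(ii) Several ingredients come from earlier work. The order statistic estimates behind Lemma A.1 are standard in breakdown arguments; see Donoho and Gasko (1992), Tyler (1994) and Gather and Hilker (1997). The point mass contamination that gives the upper bound $m^*/n$ is that of Zuo (2003). So is the idea, in the plane, of evaluating the outlyingness at an intersection of sample lines. The simplification comes from the use of affine combinations and from Lemma A.2.

## 4. Concluding remarks

For the stated ranges of $d\ge2$, $k$ and $n$, the breakdown point of the projection median at a sample in general position is one of two adjacent values. The larger one, found by Zuo, occurs almost surely for data with a density, so his comparison with competing estimators stands for such data. The smaller one can occur for rounded or designed data, in which exact parallelism is possible. This paper concerns the breakdown theorem only; the large sample results of Zuo (2003) are neither used nor reproved.

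## APPENDIX: PROOFS AND AUXILIARY LEMMAS

Call $x$ a *$C$-combination* of $z_1,\dots,z_r$ if
$$x=\sum_i\lambda_iz_i\quad\text{with}\quad\sum_i\lambda_i=1\quad\text{and}\quad\sum_i|\lambda_i|\le C .$$
Call an entry $Z_i$ *central for $u$* if $|u'Z_i-\mu_u|\le2\sigma_u$.

LEMMA A.1. *Let $Z$ be any list of $n$ points.*

(i) *For each $u$, at least $h$ entries are central, and $g(x,u)\le2C$ whenever $x$ is a $C$-combination of central entries.*

(ii) *If an affine function $a$ satisfies $|a|\le\varepsilon$ at $h$ entries, where $\varepsilon\ge0$, then $|a(x)|\le\varepsilon(1+2O(x,Z))$ whenever $O(x,Z)<\infty$.*

PROOF. (i) The first claim holds because $r_{(h)}\le2\sigma_u$. The second follows from
$$|u'x-\mu_u|=\Big|\sum_i\lambda_i(u'Z_i-\mu_u)\Big|\le2C\sigma_u .$$

(ii) The claim is trivial for constant $a$, so after rescaling we may take $a(x)=u'x-c$ with $\|u\|=1$. The interval $[c-\varepsilon,c+\varepsilon]$ contains $h>n/2$ of the projections and hence contains $\mu_u$. It follows that $\sigma_u\le r_{(h)}\le2\varepsilon$, and so
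$$|a(x)|\le|\mu_u-c|+|u'x-\mu_u|\le\varepsilon+2\varepsilon\,O(x,Z).\qquad\square$$

For $x\in\mathbb R^d$, define its *lift* $\tilde x=(x,1)\in\mathbb R^{d+1}$. Affine combinations of points correspond to linear combinations of their lifts, with the same coefficients. For a set $J$ of $d$ points of $G$, let $H_J$ be the hyperplane through $J$ and $V_J$ the linear span of the lifts of $J$. Then $x\in H_J$ if and only if $\tilde x\in V_J$, and $v$ is parallel to $H_J$ if and only if $(v,0)\in V_J$.

LEMMA A.2. *Let $G$ be a sample of more than $d$ points in general position that satisfies* (P). *There is a constant $C$ such that, for every $y\in\mathbb R^d$, some point $p$ is a $C$-combination of any $d+1$ entries of the list $(G,y)$.*

PROOF. Fix a unit vector $w_0=(v,s)\in\mathbb R^{d+1}$. The hyperplanes $H_J$ with $w_0\in V_J$ have a common point $p$. Indeed, if $s\ne0$ we may take $p=v/s$, and if $s=0$ this is (P). If there is no such hyperplane, any $p$ will do.

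For $w$ near $w_0$, we expand $\tilde p$ in terms of $w$ and the lifts of $J$.

- If $w_0\in V_J$, then $\tilde p\in V_J$, so there is a fixed expansion that does not use $w$.
- If $w_0\notin V_J$, then $w_0$ and the lifts of $J$ form a basis. By Cramer's rule, the expansion exists and has bounded coefficients for $w$ in a neighborhood of $w_0$.

By general position, $\tilde p$ also has a fixed expansion in the lifts of any $d+1$ points of $G$. Since $G$ is finite, one neighborhood of $w_0$ and one bound on the sum of the absolute coefficients serve for all these expansions.

Finitely many such neighborhoods cover the unit sphere. Let $C$ be the largest of their bounds. Given $y$, put $w=\tilde y/\|\tilde y\|$ and take the point $p$ of a neighborhood containing $w$. Since $\|\tilde y\|\ge1$, rewriting the expansions in terms of $\tilde y$ does not enlarge any coefficient. $\square$

PROOF OF THEOREM 3.1. *Part* (i). The outlyingness vanishes only at the median, so $PM_n^k$ is the median. If fewer than $n/2$ entries are replaced, the median stays in the range of $X^n$. If $\lfloor(n+1)/2\rfloor$ entries are sent to $+\infty$, the median tends to $+\infty$.

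*Preliminaries for $d\ge2$.* The assumptions on $k$ and $n$ give
$$n-(h-d)\ \ge\ h\ \ge\ d+1 .$$
Let $R=\max_i\|X_i\|$. If at most $h-d$ entries are replaced, at least $h$ are untouched. Lemma A.1(ii), applied to the functions $u'x$, then gives
$$\|x\|\le R\big(1+2O(x,Z)\big).\tag{A.1}$$
For such $Z$, the minimizers of $O(\cdot,Z)$ thus form a nonempty compact convex set as soon as $O(\cdot,Z)$ is finite somewhere.

Barycentric coordinates are affine functions, so there is a $B\ge1$ such that every $x$ is a $B(1+\|x\|)$-combination of any $d+1$ points of $X^n$. Suppose that all replaced entries, however many, equal one point $y$. For each $u$, either $y$ is central or $d+1$ untouched points are. By Lemma A.1(i), for each $u$,
$$g(y,u)\le2\qquad\text{or}\qquad g(x,u)\le2B(1+\|x\|)\ \text{ for all }x.\tag{A.2}$$
In particular, $O(y,Z)<\infty$.

*Part* (ii). (a) *No breakdown occurs with $h-d$ replacements.* Let $G$ consist of $n-h+d=n-m^*+1$ untouched points, and let $y$ be one of the other entries of $Z$. Take $p$ and $C$ from Lemma A.2. There are finitely many possible $G$, so $C$ may be chosen to depend on $X^n$ alone.

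Only $h-d-1$ entries of $Z$ lie outside the list $(G,y)$. Hence, for each $u$, at least $d+1$ entries of that list are central, and Lemma A.1(i) gives $O(p,Z)\le2C$. By (A.1),
$$\|PM_n^k(Z)\|\le R(1+4C).$$

(b) *Breakdown occurs with $h-d+1$ replacements.* At least $d$ points remain untouched, say $X_1,\dots,X_d$. Place all replaced entries at a point $y$ off their hyperplane. Let $a_j$, $1\le j\le d$, be the barycentric coordinate of the vertex $X_j$ in the simplex with vertices $X_1,\dots,X_d,y$. Each $a_j$ vanishes at $(h-d+1)+(d-1)=h$ entries.

By Lemma A.1(ii) with $\varepsilon=0$, if $O(x,Z)<\infty$ then $a_1(x)=\dots=a_d(x)=0$, that is, $x=y$. Since $O(y,Z)<\infty$, we have $PM_n^k(Z)=y$, and $\|y\|$ can be arbitrarily large. This proves part (ii).

*Part* (iii). (a) *No breakdown occurs with $h-d-1$ replacements.* For each $u$, at least $d+1$ untouched points are central. Thus $O(0,Z)\le2B$, and (A.1) gives $\|PM_n^k(Z)\|\le R(1+4B)$.

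(b) *Breakdown occurs with $h-d$ replacements.* Some subsample $G$ of size $n-h+d$ has hyperplanes $H_1,\dots,H_r$ that are parallel to a unit vector $v$ and have no common point. Their linear equations are inconsistent. Suitable multiples of these equations therefore give affine functions $a_j$, vanishing on $H_j$ and constant along $v$, with $\sum_ja_j\equiv1$.

Replace the $h-d$ points outside $G$ by $y=Lv$, where $L>0$. By (A.1) and (A.2), $T=PM_n^k(Z)$ exists and $O(T,Z)<\infty$. The affine function
$$b_j(x)=a_j(x)-a_j(0)\,v'x/L$$
vanishes at $y$, and $|b_j|\le|a_j(0)|R/L$ at the $d$ points of $G$ on $H_j$. These are $h$ entries in all. Apply Lemma A.1(ii) to each $b_j$ and use $\sum_jb_j(x)=1-v'x/L$. With $K=R\sum_j|a_j(0)|$, we obtain
$$L-v'T\le K\big(1+2O(T,Z)\big).\tag{A.3}$$

We claim that $O(T,Z)\le2B(1+\|T\|)$. If not, then in particular $O(T,Z)>2$. For $x=(1-t)T+ty$ with $t>0$ small, (A.2) and the convexity of $g(\cdot,u)$ give
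$$O(x,Z)\le\max\big\{(1-t)O(T,Z)+2t,\ 2B(1+\|x\|)\big\}<O(T,Z),$$
which contradicts the minimality of $T$. Inserting the claim in (A.3) yields
$$L\le\|T\|+K\big(1+4B(1+\|T\|)\big).$$
Hence $\|T\|\to\infty$ as $L\to\infty$. $\square$

PROOF OF THEOREM 3.2. General position and (P) depend only on which of finitely many polynomials in the coordinates vanish, so they define Borel sets. General position holds almost everywhere. Condition (P) is equivalent to the requirement that every nonzero intersection of spaces $V_J$ contain a vector with nonzero last coordinate.

For $b\in\mathbb R^d$, put
$$\phi_b(x)=\frac{x}{1+b'x},\qquad A_b(v,s)=(v,\ s+b'v).$$
The linear map $A_b$ is invertible, and $A_b\tilde x$ is a nonzero multiple of the lift of $\phi_b(x)$ whenever the latter is defined. Fix $X^n$ in general position. For almost every $b$, the sample $\phi_b(X^n)$ is defined and in general position, and its spaces are the $A_bV_J$. Choose a nonzero vector $(v,s)$ in each of the finitely many nonzero intersections of the $V_J$. For almost every $b$, all these vectors have $s+b'v\ne0$, and then $\phi_b(X^n)$ satisfies (P).

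By Fubini's theorem, there is a single $b$ such that $\phi_b(X^n)$ is in general position and satisfies (P) for almost every $X^n$. The map $\phi_b$ is a diffeomorphism between open sets of full measure, with inverse $\phi_{-b}$. Applied entry by entry, it therefore carries sets of full measure in $\mathbb R^{dn}$ to sets of full measure. This proves the first assertion. Since (P) passes to subsamples, the second follows from Theorem 3.1(ii). $\square$

PROOF OF EXAMPLE 2.1. This computation does not depend on the results above. The ratio $g$ is unchanged when $u$ is rescaled, and $Z_L$ is symmetric about the first axis. Consider $u=(1,s)$ with $s\ge0$, for which the projections are $\pm1\pm s$ and $L$.

- For $0\le s\le1$, we have $\mu_u=1-s$ and $\sigma_u=2\max(s,1-s)$.
- For $s\ge1$, we have $\mu_u=\min(s-1,L)$. The projections $\pm(1+s)$, and at least one of $1-s$ and $L$, lie at distance at least $2$ from $\mu_u$. Hence $\sigma_u\ge2$, and equality holds at $s=L+1$.

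Put $t=(L+1)/3>1$ and $c=t-\tfrac12=(L-t)/2$, and consider the point $(t,0)$. The first case gives $g\le t-\tfrac12=c$, and the second gives $g\le\max(t,L-t)/2=c$. The direction $u=(0,1)$ gives $g=0$. Thus $O((t,0),Z_L)\le c$.

For any $x=(x_1,x_2)$, the directions $(1,\pm\tfrac12)$ and $(1,\pm(L+1))$ give
$$O(x,Z_L)\ge\max\big\{|x_1-\tfrac12|+\tfrac12|x_2|,\ \tfrac12|L-x_1|\big\}.$$
The right side exceeds $c$ unless $x=(t,0)$. $\square$

## REFERENCES

ADROVER, J. and YOHAI, V. (2002). Projection estimates of multivariate location. *Ann. Statist.* **30** 1760–1781.

DONOHO, D. L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Dept. Statistics, Harvard Univ.

DONOHO, D. L. and GASKO, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

DONOHO, D. L. and HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* (P. J. Bickel, K. A. Doksum and J. L. Hodges, Jr., eds.) 157–184. Wadsworth, Belmont, CA.

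GATHER, U. and HILKER, T. (1997). A note on Tyler's modification of the MAD for the Stahel–Donoho estimator. *Ann. Statist.* **25** 2024–2026.

ROUSSEEUW, P. J. (2005). Discussion of "Breakdown and groups" by P. L. Davies and U. Gather. *Ann. Statist.* **33** 1004–1009.

STAHEL, W. A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe für Statistik, ETH, Zürich.

TYLER, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* **22** 1024–1044.

ZUO, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31** 1460–1490.

ZUO, Y., CUI, H. and YOUNG, D. (2004). Influence function and maximum bias of projection depth based estimators. *Ann. Statist.* **32** 189–218.
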